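# On the Depth Limits of Scrambling for Randomly Initialized Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar recurrent neural network (RNN) with one random ReLU layer is known to be Li-Yorke chaotic with constant probability under He initialization, and with probability close to one when the weight variance is large. We determine how deep the recurrent cell can be made before these conclusions fail. When $L$ layers of width $k$ are added, the probability of chaos under He initialization is of order $e^{-5L/(8k)}/\sqrt{1+L/k}$. With the best possible variance it is of order $\min\{1,\sqrt{k/L}\,\log k\}$, and it can be made to tend to one if and only if $L=o(\sqrt{\log\log k})$. In particular, chaos keeps *constant* probability up to depth proportional to width, although such a cell sends its inputs to nearly parallel vectors. Our lower bounds locate period-3 orbits inside small folds of the graph that survive this collapse.

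## 1 Introduction

An RNN applies a single map, its *cell*, over and over. Without external input it is a dynamical system, and it can be chaotic (Laurent and von Brecht, 2017). Chatziafratis, Panageas, Sanford and Stavroulakis (2022) proved that this already happens at random initialization. Their cell has a scalar state and one hidden ReLU layer. Under He initialization it has a point of period 3 with a probability that does not decay with the width. As the variance grows, that probability tends to one.

Cells with many layers are a natural next step (Pascanu et al., 2014). The experiments of Chatziafratis et al. (2022) also find period 3 at depth three. Their proofs, however, treat the cell as an integrated random walk, a description that holds for only one layer. We ask:

> *How deep can a random recurrent cell be and still scramble?*

We answer this question for both of their chaotic regimes, with matching upper and lower bounds.

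### 1.1 Two Motivating Behaviors of Deep Cells

Two known effects of depth work against chaos.

**Collapse of Angles.** Random ReLU layers push all inputs toward a common direction (Hayou et al., 2019; Jakub and Nica, 2024). In the model below, this makes a deep cell resemble a clipped multiple of $x^{3/2}$. That map is monotone, so all its orbits converge.

> *Does chaos disappear as soon as the angles collapse?*

It does not. After $L\le k$ layers, the graph still has folds of width and height about $1/L$. One steep fold on the diagonal is enough for period 3.

**Drift of the Scale.** The logarithm of the activation norm performs a random walk whose variance is of order $L/k$ (Hanin and Nica, 2020). The weight variance can be tuned to cancel its drift (Kogler et al., 2026), but its spread remains.

> *How much depth can be gained by tuning the variance?*

We show that the gain is a factor of order $\log^2k$.

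## 2 Our Main Results

**Definition 2.1 (Li-Yorke Chaos).** A continuous map $f:[0,1]\to[0,1]$ is *Li-Yorke chaotic* if there is an uncountable set in which all distinct $x,x'$ satisfy
$$\liminf_{n}|f^n(x)-f^n(x')|=0<\limsup_{n}|f^n(x)-f^n(x')|.$$

**Definition 2.2 (Deep RNN Model).** A network in $\mathcal{RNN}(k,L,\sigma^2)$ iterates the following map of $[0,1]$.

- First layer: $h_0(x)=(\mathrm{ReLU}(x-b_i))_{i\le k}$, with $b_i\sim\mathrm{Unif}([0,1])$.
- Added layers: $h_l=\mathrm{ReLU}(W_lh_{l-1})$ for $1\le l\le L$, with $W_l\in\mathbb R^{k\times k}$.
- Output: $f(x)=\mathrm{clip}\langle a,h_L(x)\rangle$, where clip is the projection onto $[0,1]$.

The entries of $a$ and of the $W_l$ are $\mathcal N(0,\sigma^2/k)$, and all parameters are independent.

For $L=0$ this is the model of Chatziafratis et al. (2022). The added layers have zero biases, as prescribed by He et al. (2015), whose initialization is $\sigma^2=2$.

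Let $P(k,L,\sigma^2)$ be the probability that $f$ is Li-Yorke chaotic, and let $P^*(k,L)=\sup_\sigma P(k,L,\sigma^2)$. The symbol $\asymp$ means equality up to absolute constant factors.

**Theorem 2.3 (Chaos under He Initialization).** *For all sufficiently large $k$ and all $1\le L\le k^2$,*
$$P(k,L,2)\asymp\frac{e^{-5L/(8k)}}{\sqrt{1+L/k}}.$$

The next two theorems give the limits that no choice of variance can pass.

**Theorem 2.4 (Chaos under the Best Variance).** *For all sufficiently large $k$ and all $1\le L\le e^{\sqrt k}$,*
$$P^*(k,L)\asymp\min\Big\{1,\ \sqrt{k/L}\,\log k\Big\}.$$

**Theorem 2.5 (End of the High-Variance Regime).** *Let $k\to\infty$ and $1\le L=L(k)\le e^{\sqrt k}$. Then $P^*(k,L)\to1$ if and only if $L=o(\sqrt{\log\log k})$. If $L/\sqrt{\log\log k}\to\infty$, then $\limsup P^*(k,L)\le1/2$.*

Within these ranges of $L$, there are thus three depth thresholds.

| Conclusion known for one hidden layer | Holds exactly when |
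|---|---|
| Probability tending to 1, for some variance | $L=o(\sqrt{\log\log k})$ |
| Constant probability, He initialization | $L=O(k)$ |
| Constant probability, for some variance | $L=O(k\log^2k)$ |

All our lower bounds produce a point of period 3, so the theorems also hold for the probability of period 3.

**Techniques.** The ReLU layers shrink large angles proportionally faster than small ones. After $n$ layers, three inputs at spacing $1/n$ therefore form a nondegenerate triangle, which the output layer can turn into a steep fold. When $L\gg k$, the triangle later flattens onto a ray. We use a change of measure to store the fold in the *norms* of its three vertices before this happens, since positive homogeneity then preserves it. The remaining task is to find the probability that the output has the right scale for a fold to meet the diagonal.

### 2.1 Further Related Works

The closest work is Chatziafratis et al. (2022). We know of no earlier bounds on the probability of Li-Yorke chaos for cells of growing depth. The mean-field theory of Poole et al. (2016) concerns a different notion of chaos, namely decorrelation during one pass through independent layers.

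We use several ideas from the study of feedforward networks. The formula for expected inner products is due to Cho and Saul (2009). Hanin, Jeong and Rolnick (2022) showed that expected curve length decays like $e^{-5L/(8k)}$, and this is the source of our exponent. Theorem 2.3 shows that the same rate governs periodic orbits and finds the prefactor.

Jakub and Nica (2024) compute finite-width corrections that predict exponential decay of the angle between two inputs. Lemma 4.4 is a version of this decay for curves. Uniform concentration of angles along curves, which we use in Section 4.4, appears in Buchanan et al. (2021). The variance in the lower bound of Theorem 2.4 cancels the drift of the log-norm, as in the Lyapunov initialization of Kogler et al. (2026) for leaky ReLU networks.

## 3 Preliminaries

Throughout, $k$ is large and $c,C$ are positive absolute constants that may change between lines. Proofs omitted from the main text are in Appendix A.

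**Witnesses of Chaos and of Order.**

**Fact 1.** *Let $f:[0,1]\to[0,1]$ be continuous.*

*(a) If $x_1<x_2<x_3$ satisfy $f(x_1)\le x_1$, $f(x_2)\ge x_3$ and $f(x_3)\le x_1$, then $f$ has period 3. It is therefore chaotic (Li and Yorke, 1975).*

*(b) If $f$ is nondecreasing, or if $f(x)\le x$ for all $x$, then $f$ is not chaotic.*

In (a), the images of $I=[x_1,x_2]$ and $J=[x_2,x_3]$ both cover $I\cup J$. Hence some fixed point of $f^3$ has itinerary $I,I,J$. It is not fixed by $f$, because $f(x_2)\ne x_2$. In (b), every orbit converges.

**A Normal Form.** Let the matrices $G_l$ and the vector $g$ have independent standard Gaussian entries. For $v\in\mathbb R^k$, write
$$v_0=v,\qquad v_l=\sqrt{2/k}\;\mathrm{ReLU}(G_lv_{l-1}),\qquad\Phi(v)=\langle g,v_L\rangle .$$
With $\gamma=h_0/\sqrt k$, homogeneity gives
$$f(x)=\mathrm{clip}\big(A\,\Phi(\gamma(x))\big),\qquad A=\sigma(\sigma/\sqrt2)^L .$$
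Thus the variance enters only through the scalar $A$, which ranges over $(0,\infty)$.

Where $\gamma(e^t)\neq0$, put
$$u(t)=\frac{\gamma(e^t)}{\|\gamma(e^t)\|},\qquad y(t)=\frac{e^t}{\|\gamma(e^t)\|},\qquad\phi(t)=\Phi(u(t)).$$
Then $f(e^t)=\mathrm{clip}(e^tA\phi(t)/y(t))$.

**Lemma 3.1 (First Layer).** *(a) The curve $u$ has expected length at most $C\log k$.*

*(b) There is $\delta_0>0$ such that, with probability $1-o(1)$, all $s,t\in[-\frac12\log k,0]$ satisfy*
$$e^{-t/2}\le y(t)\le2e^{-t/2},\qquad-1\le(\log y)'(t)\le-\tfrac13,$$
$$\langle u(s),u(t)\rangle\le4e^{-|s-t|/2},\qquad \|u(s)-u(t)\|\le0.9|s-t|,$$
*and also $\|u(s)-u(t)\|\ge0.8|s-t|$ when $|s-t|\le\delta_0$.*

In all lower bounds we condition on biases satisfying (b). Applying Fact 1(a) to $e^{t-\delta},e^t,e^{t+\delta}$ then shows that $f$ has period 3 whenever
$$A\phi(t)\ge e^{\delta}y(t)\qquad\text{and}\qquad A\phi(t\pm\delta)\le e^{-3\delta}y(t).\tag{1}$$

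**The Gain of a Layer.** Each layer multiplies the norm of a fixed vector by an independent copy of a variable $r$. Here $r^2$ is an average of $k$ copies of $2\,\mathrm{ReLU}(\xi)^2$ with $\xi\sim\mathcal N(0,1)$, and each copy has mean 1 and variance 5. Taylor expansion and Bernstein's inequality give
$$m:=\mathbb Er=1-\tfrac5{8k}+O(k^{-2}),\qquad\mathbb E[r\log r]=O(k^{-2}),\tag{2}$$
$$\mathbb E[(1+r)\log^2r;\,r>0]\le C/k,\qquad\mathbb E[r^{-4};\,r\ge\tfrac12]\le1+C/k.\tag{3}$$

The gain of the tangent to a curve has the same law as $r$, because negating a row of $G_l$ switches that neuron on or off without changing the size of its response (see Hanin et al., 2022). Consequently
$$\mathbb E\|\dot v_n\|=m^n\|\dot v\|,\qquad\mathbb E\|\dot v_n\|^2=\|\dot v\|^2,\qquad\mathbb E\|v_n-w_n\|\le m^n\|v-w\|.\tag{4}$$
The last bound follows by integrating along a segment.

**Lemma 3.2 (Common Scale).** *Send up to three fixed vectors, or a point of a curve and its tangent, through $n$ layers and an output layer.*

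*(a) Let $Z\ge0$ and $Z'$ be functions of the final Gram matrix and the outputs. Suppose both scale linearly when the final vectors are multiplied by a common positive factor. Then, for every interval $J$,*
$$\Pr[Z'\in e^J]\le C|J|\sqrt{k/n},\qquad\mathbb E[Z;\,Z'\in e^J]\le C|J|\sqrt{k/n}\;\mathbb EZ.$$

*(b) Suppose $\varepsilon k\le n\le k^2$ and one of the vectors, $v$, has norm in $[\frac12,2]$. Let $\widetilde\Pr$ be the law reweighted by $\|v_n\|/\mathbb E\|v_n\|$. If $\mathcal E$ is a scale-invariant event of the final Gram matrix with $\widetilde\Pr[\mathcal E]\ge\frac12$, then*
$$\Pr[\mathcal E,\ 1\le\|v_n\|\le2]\ge c_\varepsilon\,m^n\sqrt{k/n}.$$

**Separating a Sequence.** We also need a discrete form of Riesz's rising sun lemma.

**Lemma 3.3.** *Suppose $\Xi_{j+1}-\Xi_j\ge d-\epsilon_j$, where $d>0$ and $\epsilon_j\ge0$. After deleting at most $\frac2d\sum_j\epsilon_j$ terms, the remaining $\Xi_j$ are $d/2$-separated.*

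*Proof.* Let $s_j=\max_{i\le j}\Xi_i-\Xi_j$, and let $\iota_j$ be the increase of the running maximum at step $j+1$. Then $d-\iota_j\le\epsilon_j+s_j-s_{j+1}$, and $s_{j+1}=0$ whenever $\iota_j>0$. Hence $(d-\iota_j)_+$ obeys the same bound, and summing gives $\sum_j(d-\iota_j)_+\le\sum_j\epsilon_j$. Delete $\Xi_{j+1}$ whenever $\iota_j<d/2$. ∎

## 4 Persistence of Chaos in Depth and Phase Transitions

### 4.1 Folds at Scale $1/n$

The first lemma says that $n$ layers flatten the input curve at scales much larger than $1/n$. The second says that they bend it at scale $1/n$.

**Lemma 4.1 (Flattening).** *Let $n\le k$ and $1/n\le D\le1$. If $v,w$ are unit vectors with $\|v-w\|\le D$, then $\mathbb E\|v_n-w_n\|^2\le CD^2(nD)^{-1/4}$.*

**Lemma 4.2 (Bending).** *There is an absolute $\alpha\in(0,\frac1{100}]$ with the following property. Let $1\le n\le\alpha^4k$ and $\delta=\alpha/n$. Take $v=u(t)$ and $v^\pm=u(t\pm\delta)$, with $t\pm\delta$ in the range of Lemma 3.1(b), and put $z_l^\pm=(v_l^\pm-v_l)/\delta$. With probability at least $3/4$, for all $n/2\le l\le n$:*

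- *$\|v_l\|\in[\frac12,2]$ and $\|z_l^\pm\|\le1$;*
- *the Gram matrix of $v_l,z_l^+,z_l^-$ has least eigenvalue at least $c$.*

Fix this $\alpha$ and set $n_k=\lfloor\alpha^4k/2\rfloor$. We next move the fold into the norms.

**Lemma 4.3 (Storing a Fold).** *Take $n=n_k$ in Lemma 4.2. For every fixed $K\ge1$ and all large $k$, with probability at least $c_K>0$,*
$$\|v_n\|\in[\tfrac12,2]\qquad\text{and}\qquad\|e^{K\delta}v_n^\pm-v_n\|\le\delta .$$

*Proof.* Let $n'$ be the number of integers $l\in[n/2,n)$, and let $\lambda=e^{-K\delta/n'}$. For these $l$, let $S_l$ be the linear map that multiplies $v_l^\pm$ by $\lambda$, fixes $v_l$, and fixes the orthogonal complement of the three vectors. It depends only on their directions.

On the event of Lemma 4.2, we have $(S_l-I)v_l=0$ and $\|(S_l-I)z_l^\pm\|\le CK/n$. The Gram bound then gives $\|S_l-I\|_F\le C_1K/n$. Set $S_l=I$ whenever the map is undefined or violates this bound.

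Now replace $G_{l+1}$ by $G_{l+1}S_l$. By homogeneity, the three directions are unchanged at every layer. On the event of Lemma 4.2, the final vectors become $v_n$ and $e^{-K\delta}v_n^\pm$. So the desired event has probability at least $3/4$ under the modified law.

Given the earlier layers, the rows of $G_{l+1}S_l$ are independent $\mathcal N(0,S_l^TS_l)$. Their total relative entropy with respect to standard Gaussian rows is at most $Ck\|S_l-I\|_F^2$. By the chain rule, the modified law has relative entropy $H\le CK^2k/n\le CK^2$. The standard entropy inequality shows that the event has probability at least $\exp(-\frac43(H+\log2))$ under the original law. ∎

### 4.2 He Initialization

*Proof Sketch of Theorem 2.3.* The upper bound counts crossings of a level. The lower bound has to meet three requirements.

1. (Shape) A steep fold must reach the output. Lemmas 4.2 and 4.3 provide it.
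2. (Scale) The activations must have norm of order one. Lemma 3.2 gives the cost of this.
3. (Position) A given fold of size $\delta$ meets the diagonal with probability only about $\delta$. We therefore use about $1/\delta$ locations. Lemmas 4.1 and 3.3 show that they give mostly disjoint events.

*Proof of Theorem 2.3.* Here $A=\sqrt2$. By (2), it suffices to show that $P\asymp Q$, where $Q=m^L/\sqrt{1+L/k}$.

**Upper bound.** The function $\psi(x)=A\Phi(\gamma(x))/x$ vanishes near 0. By Fact 1(b), it reaches 1 if $f$ is chaotic. In that case
$$\int_0^1|\psi'(x)|\,\mathbf 1\{\tfrac12\le\psi(x)\le1\}\,dx\ge\tfrac12.$$
Since $\mathbb E\|\gamma'(x)\|^2=x$ and $\mathbb E\|\gamma(x)\|^2=x^3/3$, equation (4) gives $\mathbb E|\psi'(x)|\le Cm^Lx^{-1/2}$. By Lemma 3.2(a), applied conditionally on the biases, the indicator contributes a further factor $C\min\{1,\sqrt{k/L}\}$. Markov's inequality gives $P\le CQ$.

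**Lower bound.** Let $n=L$ if $L\le\alpha^4k$, and $n=n_k$ otherwise. For a large constant $M$, chosen last, put
$$\delta=\alpha/n,\qquad D=M/n,\qquad N=\lceil1/D\rceil,\qquad t_j=-1-(j-1)D\quad(1\le j\le N).$$
Write $w_j=u(t_j)_L$ and $w_j^\pm=u(t_j\pm\delta)_L$. For a suitable absolute constant $B$, call $j$ *good* if

- $\|w_j\|\in[\frac12,2]$ and $\|w_j^\pm-w_j\|\le B\delta$;
- some $\omega_j$ with $\|\omega_j\|\le B$ satisfies $\langle\omega_j,w_j\rangle=1$ and $\langle\omega_j,w_j^\pm\rangle\le1-10\delta$.

*Step 1: each index is good with probability at least $cQ$.* If $n=L$, this follows from Lemma 4.2. Its Gram bound lets us prescribe the inner products $1,-10,-10$ with $v_n,z_n^+,z_n^-$ using a vector of bounded norm.

Otherwise, condition on the first $n$ layers, on the event of Lemma 4.3 with $K=20$. Reweight the remaining $L-n\ge n_k$ layers by $\|w_j\|$. By (4), each of the two ratios
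$$\|e^{20\delta}w_j^\pm-w_j\|/\|w_j\|$$
has reweighted mean at most $2\delta$. So both are at most $8\delta$ with reweighted probability at least $1/2$. By Lemma 3.2(b), with true probability at least $cQ$ this holds together with $\|w_j\|\in[1,2]$. Then $j$ is good with $\omega_j=w_j/\|w_j\|^2$, because $e^{-20\delta}(1+8\delta)\le1-10\delta$.

*Step 2: the vectors $w_j$ vary little.* Let $V$ be the sum of $\|w_{j+1}-w_j\|$ over those $j<N$ for which at least one of the two vectors has norm in $[\frac14,4]$. Lemma 4.1 and (4) give
$$\mathbb E\|w_{j+1}-w_j\|\le Cm^LDM^{-1/8}.$$
By Lemma 3.2(a), it follows that $\mathbb EV\le CM^{-1/8}Q$.

*Step 3: placing a fold on the diagonal.* Let $N_{\rm good}$ count the good indices. We claim that
$$\Pr[\text{period }3\mid\text{hidden layers}]\ge c\delta\,(N_{\rm good}-CNV).\tag{5}$$
We may assume $N_{\rm good}\ge1$ and $V\le1/10$, since otherwise the right side is nonpositive. Moving along the grid from a good index, we see inductively that every increment is counted in $V$. Hence all $w_j$ lie within $1/10$ of that good vector. Let $e$ be its direction, so that $\pi_j:=\langle e,w_j\rangle\in[0.4,2.1]$.

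Write $g=\xi e+g^\perp$, with $\xi$ and $g^\perp$ independent. Put $y_j=e^\delta y(t_j)/A\in[1,4]$. Then $\phi(t_j)=y_j$ exactly when $\xi$ equals
$$\Xi_j=\big(y_j-\langle g^\perp,w_j\rangle\big)/\pi_j.$$
Since $y_{j+1}-y_j\ge D/3$, we have
$$\Xi_{j+1}-\Xi_j\ge D/7-\epsilon_j,$$
where $\epsilon_j\ge0$ depends on $g^\perp$ and $\mathbb E\epsilon_j\le C\|w_{j+1}-w_j\|$.

For a good $j$, let $E_j$ be the span of $e,w_j,w_j^\pm$. We may take $\omega_j\in E_j$. Fix a small absolute $\beta>0$, and call $j$ *lucky* if the projections of $g^\perp$ and $y_j\omega_j$ onto $E_j\cap e^\perp$ are within $\beta$ of each other. This space has dimension at most three, so a good index is lucky with probability at least $c$.

If $j$ is lucky, then $|\Xi_j-y_j\langle\omega_j,e\rangle|\le C\beta$. For every $\xi\in[\Xi_j,\Xi_j+\beta\delta]$, the projection of $g$ onto $E_j$ is therefore within $C\beta$ of $y_j\omega_j$. This gives
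$$\phi(t_j)\ge y_j,\qquad\phi(t_j\pm\delta)\le y_j-10\delta y_j+C\beta\delta\le e^{-4\delta}y_j,$$
which is (1).

These intervals of $\xi$ lie in a bounded set, where the Gaussian density is bounded below. By Lemma 3.3, they become disjoint after deleting at most $14\sum_j\epsilon_j/D$ indices. Averaging over $g^\perp$ proves (5).

Finally, Steps 1–3 give $P\ge c\delta N(c-CM^{-1/8})Q$, with constants independent of $M$. Since $\delta N\ge\alpha/M$, fixing $M$ large completes the proof. ∎

### 4.3 The Best Variance

To handle every variance at once, we show that a very deep cell rescales all inputs by comparable factors. For a piecewise smooth curve $v(s)$, let $\Lambda_l$ be the length of $v_l(s)/\|v_l(s)\|$, taken over the parameters where $v_l(s)\ne0$.

**Lemma 4.4 (Angular Length).** *The sequence $\Lambda_l$ is a supermartingale, and $\mathbb E\sqrt{\Lambda_l}\le Ce^{-cl/k}\sqrt{\Lambda_0}$.*

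**Lemma 4.5 (Distortion).** *Send a curve of length $\Lambda$ on the unit sphere through $n$ layers and an output layer. Let $\mathcal U$ be the event that every layer multiplies the norm of every point of the current curve by at least $1/2$.*

*(a) We have $\Pr[\mathcal U^c]\le Cn(1+\Lambda)e^{-ck}$ and*
$$\mathbb E\big[\max_s\log\|v_n(s)\|-\min_s\log\|v_n(s)\|;\ \mathcal U\big]\le C\sqrt\Lambda.$$

*(b) Let $\eta>0$. The output has no zero on the curve, and the logarithm of its modulus has total variation at most $2\eta$, except with probability*
$$C\sqrt{\Lambda/\eta}+C\sqrt\Lambda\,e^{-cn/k}+Cn(1+\Lambda)e^{-ck}.$$

*Proof of Theorem 2.4.* Theorem 2.3 covers $L\le k$, so assume $\tau:=L/k>1$.

**Upper bound.** Let $b_{(1)}<b_{(2)}$ be the two smallest biases, and let $R=\sqrt k/(b_{(2)}-b_{(1)})$. The gap has law $\mathrm{Beta}(1,k)$, so $\mathbb E\log R\le C\log k$.

If $A\phi\le1$ everywhere, then $f(x)\le\|\gamma(x)\|\le x$. If $A\phi\ge R$ everywhere, then $f$ is nondecreasing on $[0,b_{(2)}]$ and equals 1 afterward. By Fact 1(b), chaos therefore requires
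$$\max A\phi>1\qquad\text{and}\qquad\min A\phi<R.\tag{6}$$

Condition on the biases and the first $\lfloor L/2\rfloor$ layers, and discard the event $\mathcal U^c$ for these layers. Let $\Omega$ be the oscillation of the log-norm of the image of $u$ at that stage. Lemmas 3.1(a) and 4.5(a) give $\mathbb E[\Omega;\mathcal U]\le C\sqrt{\log k}$.

Apply Lemma 4.5(b) with $\eta=1$ to the remaining layers. By Lemma 4.4, all exceptional events together have probability at most
$$C\sqrt{\log k}\,e^{-c\tau}+CL(\log k)e^{-ck}\le C(\log k)/\sqrt\tau.$$
Outside them, $\phi$ has constant sign and $\log|\phi|$ has oscillation at most $\Omega+2$.

Condition (6) now forces $\phi(0)>0$. It also confines $\log\phi(0)$ to an interval of length $2\Omega+4+\log R$ that is determined by the conditioning. By Lemma 3.2(a), this has probability at most $C(\log k)/\sqrt\tau$, for every $A$.

**Lower bound.** Let $\ell=\min\{\sqrt\tau,\frac14\log k\}$. Use $n=n_k$, $\delta=\alpha/n$, $D=M/n$ and $t_j=-1-(j-1)D$ as before, but now with $N=\lceil\ell/D\rceil$ points.

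Put $\mu=(L-n)\,\mathbb E[\log r\mid r>0]$. Call $j$ a *peak* if
$$\phi(t_j)>0,\qquad\phi(t_j\pm\delta)\le e^{-5\delta}\phi(t_j),\qquad|\log\phi(t_j)-\mu|\le C\sqrt\tau.$$

*Each index is a peak with probability at least an absolute $p>0$.* Condition on the first $n$ layers, on the event of Lemma 4.3. Consider the two segments joining $v_n$ to $e^{K\delta}v_n^\pm$. Their angular length and the variation of their log-norm are at most $C\delta$, independently of $K$.

By Lemma 4.5(b), with probability at least $0.9$ the remaining network has constant sign on these segments and its log-modulus varies by at most $C_2\delta$. The output at $v_n$ is positive with probability $1/2-o(1)$. By (3) and Chebyshev's inequality, its log-modulus is within $C\sqrt\tau$ of $\mu$ with probability at least $0.9$. When all three events hold, homogeneity gives $\phi(t_j\pm\delta)\le e^{(C_2-K)\delta}\phi(t_j)$. Take $K=C_2+5$.

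*The output varies little along the grid.* We claim that for every $\varepsilon>0$, if $M$ and then $k$ are large,
$$\Pr\Big[\sum_{j<N}\big|\log|\phi(t_{j+1})|-\log|\phi(t_j)|\big|\le\varepsilon\ell\Big]\ge1-\varepsilon.\tag{7}$$
Let $\rho_j$ be the distance between $u(t_j)_n$ and $u(t_{j+1})_n$, divided by the smaller of their norms. Let $\mathcal U$ refer to the first $n$ layers. Lemma 4.1, (3) and Cauchy–Schwarz give $\mathbb E[\rho_j;\mathcal U]\le CDM^{-1/8}$. Hence $\sum_j\rho_j\le\ell M^{-1/16}$, except with probability $CM^{-1/16}+o(1)$.

Consecutive log-norms at layer $n$ differ by at most $\rho_j$. Joining consecutive directions by geodesics gives a curve of length at most $\pi\sum_j\rho_j$. Apply Lemma 4.5(b) to this curve with $\eta=\ell M^{-1/32}$. Since $\sqrt\ell\,e^{-c\tau}\le C$, the exceptional probability is at most $CM^{-1/64}+o(1)$. This proves (7).

*Averaging over the variance.* Let $\Xi_j=\delta+\log y(t_j)-\log|\phi(t_j)|$. If $j$ is a peak, then (1) holds whenever $\log A\in[\Xi_j,\Xi_j+\delta]$. All such intervals lie in one deterministic window of length $C\sqrt\tau$ around $-\mu$.

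On the event in (7), Lemma 3.3 with $d=D/3$ makes the intervals disjoint after deleting at most $6\varepsilon N$ indices. Take $\varepsilon=p/14$. The set of values of $\log A$ in the window that give period 3 then has expected measure at least
$$\delta(p-7\varepsilon)N\ge c\ell .$$
By Fubini's theorem, some deterministic $A$ gives period 3 with probability at least $c\ell/\sqrt\tau$. ∎

### 4.4 The End of the High-Variance Regime

*Proof of Theorem 2.5.* By Theorem 2.4, we may assume $L\le k^2$. The expected inner product after one layer, for unit vectors at angle $\theta$, is
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}\tag{8}$$
(Cho and Saul, 2009). The map $\kappa$ is increasing and 1-Lipschitz. For $x\in[0,1)$, we have $\kappa(x)-x\asymp(1-x)^{3/2}$ and $1-\kappa(x)\ge(1-x)/2$. Each application of $\kappa$ thus increases $(1-x)^{-1/2}$ by an amount of order one, so
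$$1-\kappa^j(0)\asymp j^{-2}.$$

By Lemmas 3.1(a) and 4.4, with probability $1-o(1)$ the image of $u$ has angular length at most $\log^2k$ at every layer. Apply Bernstein's inequality to all pairs in a $1/k$-net of each normalized curve. Each layer is also 5-Lipschitz except with probability $e^{-ck}$. Hence, with probability $1-o(1)$, every layer sends the cosine $x$ of every pair of points on the curve to within $k^{-1/3}$ of $\kappa(x)$. We work on this event.

**Upper bounds.** Let $j=\min\{L,\lfloor k^{1/9}\rfloor\}$. All cosines are nonnegative, so the last $j$ layers make them at least $\kappa^j(0)-jk^{-1/3}\ge1-C/j^2$. They are also at least $1/4$, since $\kappa(0)=1/\pi$.

The final normalized curve therefore has diameter at most $C/j$ and length at most $\log^2k$. Choose a point $e$ on it and write $g=\xi e+g^\perp$. By Dudley's entropy bound, the maximum $S\ge0$ of $\langle g^\perp,\cdot\rangle$ on the curve satisfies
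$$\mathbb ES\le s_0:=C\sqrt{\log(j\log k)}\,/j.$$
If $\xi<-4S$, then $f\equiv0$ for every $A$. The Gaussian tail is convex on $[0,\infty)$, so Jensen's inequality gives
$$P^*\le1-\Pr[\xi>4s_0]+o(1).$$
If $L\ge\varepsilon\sqrt{\log\log k}$ along a subsequence, then $s_0$ is bounded along it and $P^*\not\to1$. If $L/\sqrt{\log\log k}\to\infty$, then $s_0\to0$ and $\limsup P^*\le1/2$.

**Lower bound.** Suppose $L=o(\sqrt{\log\log k})$. Take the $N=\lfloor\sqrt{\log k}\rfloor$ points $t_i=-\frac i2\sqrt{\log k}$. By Lemma 3.1(b), their pairwise cosines after $L$ layers equal $\rho+O(e^{-\sqrt{\log k}/4})$, where $\rho=\kappa^L(0)$.

This error is $o((1-\rho)/N)$. The normalized outputs are therefore within $o(1)$ in total variation of
$$\big(\sqrt\rho\,\xi+\sqrt{1-\rho}\,\zeta_i\big)_{i\le N},$$
with $\xi,\zeta_1,\dots,\zeta_N$ independent standard Gaussians. Since $(1-\rho)\log N\to\infty$, each half of this sequence takes both signs with probability $1-o(1)$.

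We obtain $x_2<x_3$ with $\Phi(\gamma(x_2))>0>\Phi(\gamma(x_3))$. For all large $A$, this gives $f(0)=0$, $f(x_2)=1$ and $f(x_3)=0$, which is the period-3 witness of Chatziafratis et al. (2022, Lemma 4.2). Letting $A\to\infty$ yields $P^*\ge1-o(1)$. ∎

## Conclusion

Scrambling at He initialization survives the collapse of angles and ends when the scale of the activations starts to drift, at depth of order $k$. Tuning the variance postpones this to order $k\log^2k$. The high-variance regime, where chaos is almost certain, ends already at depth $\sqrt{\log\log k}$. Our proofs rely on a scalar state and on the homogeneity of the added layers. They do not cover random biases in every layer or states of higher dimension.

## A Omitted proofs

### A.1 Proof of Lemma 3.1

(a) Condition on $b_{(1)}$. Let $N(s)$ count the biases in $[b_{(1)},b_{(1)}+s]$. Then $N(s)-1\sim\mathrm{Bin}(k-1,p)$ with $p=s/(1-b_{(1)})$.

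At $x=b_{(1)}+s$, the angular speed of $\gamma$ is zero if $N(s)=1$. Otherwise it is at most
$$\|\gamma'\|/\|\gamma\|\le\tfrac2s\sqrt{N(s)/N(s/2)}.$$
We have $\mathbb E[N(s);N(s)\ge2]\le2kp$ and $\mathbb E[1/N(s/2)]\le\min\{1,2/(kp)\}$. By Cauchy–Schwarz, the expected length is at most
$$\int_0^1\tfrac2p\min\{\sqrt{2kp},2\}\,dp\le C\log k.$$

(b) Let $F$ be the empirical distribution function of the biases. By Chernoff bounds, with probability $1-o(1)$ we have $F(x)\sim x$ uniformly for $x\ge k^{-2/3}$. Since $\|\gamma'\|^2=F$, integrating twice gives
$$\|\gamma'\|^2\sim x,\qquad\langle\gamma,\gamma'\rangle\sim x^2/2,\qquad\|\gamma\|^2\sim x^3/3,$$
uniformly for $x\ge k^{-1/2}$. Hence $y\sim\sqrt3e^{-t/2}$, $(\log y)'\to-1/2$ and $\|u'\|\to\sqrt3/2$.

The identity $\|\gamma'(x)-\gamma'(x')\|^2=|F(x)-F(x')|$ gives $\|u'(s)-u'(t)\|\le C\sqrt{|s-t|}+o(1)$ for $|s-t|\le1$. The two distance bounds follow. The inner product bound follows from $\langle\gamma(x),\gamma(x')\rangle\le xx'F(x)$ for $x\le x'$. ∎

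### A.2 Proof of Lemma 3.2

At each layer choose, in a scale-invariant way, an orthonormal 3-frame whose span contains the current vectors. The layer acts on them through a $k\times3$ standard Gaussian matrix. Its Frobenius norm is independent of its direction and multiplies all the images by the same factor.

The final Gram matrix is therefore $e^{2Y}\Sigma$, where $Y$ is independent of $\Sigma$ and is a sum of $n$ independent copies of $\log\chi_{3k}$. Reweighting by a quantity that scales linearly preserves this independence and replaces $\chi_{3k}$ by $\chi_{3k+1}$.

Under either law, $Y$ has a log-concave density and variance of order $n/k$. Its density is thus at most $C\sqrt{k/n}$. Conditioning on everything except $Y$ proves (a).

For (b), work under $\widetilde\Pr$ and write $\log\|v_n\|=X+Y$, with $X$ determined by $\Sigma$. By (2) and (3), this sum has mean $O(1)$ and variance $O(n/k)$. So with probability at least $1/4$, the event $\mathcal E$ holds and $|X+\widetilde{\mathbb E}Y|\le C_\varepsilon\sqrt{n/k}$.

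By the Berry–Esseen theorem and unimodality, the density of $Y$ is at least a constant times $\sqrt{k/n}$ within any fixed number of standard deviations of its mean. Hence
$$\widetilde\Pr[\mathcal E,\ 0\le X+Y\le\log2]\ge c_\varepsilon\sqrt{k/n}.$$
Undoing the reweighting on this event multiplies the probability by at least $m^n/4$. ∎

### A.3 Proofs of Lemmas 4.1 and 4.2

Let $v,w$ be unit vectors at distance $d$, and let $\theta_l$ be the angle between $v_l$ and $w_l$ (zero if either vanishes). Put
$$q_l=\|v_l\|^2,\qquad p_l=\|v_l\|^2-\|w_l\|^2,\qquad\Delta_l=\|v_l-w_l\|^2 .$$
Then
$$\Delta_l=(\|v_l\|-\|w_l\|)^2+2\|v_l\|\|w_l\|(1-\cos\theta_l).\tag{9}$$
The sequences $q_l$ and $p_l$ are martingales. By (8), so is $\mathcal M_l=\Delta_l-d^2+\sum_{i<l}\Gamma_i$, where
$$\Gamma_i=\tfrac2\pi\|v_i\|\|w_i\|(\sin\theta_i-\theta_i\cos\theta_i)\asymp\|v_i\|\|w_i\|\theta_i^3 .$$

Each step averages $k$ independent terms. The conditional variances of the three increments are therefore at most $Cq_l^2/k$, $C\Delta_l(\|v_l\|^2+\|w_l\|^2)/k$ and $C\Delta_l^2/k$. For $l\le k$, this gives $\mathbb Eq_l^2\le C$ and $\mathbb E\Delta_l^2\le Cd^4$. Doob's inequality then gives, for $n\le k$,
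$$\mathbb E\max_{l\le n}(q_l-1)^2\le\frac{Cn}k,\qquad\mathbb E\max_{l\le n}p_l^2\le\frac{Cd^2n}k,\qquad\mathbb E\max_{l\le n}\mathcal M_l^2\le\frac{Cd^4n}k.\tag{10}$$

*Proof of Lemma 4.1.* Let $M=nD$. Since $\sum_l\mathbb E\Gamma_l\le D^2$, some $l\le n/\sqrt M$ has $\mathbb E\Gamma_l\le D^3M^{-1/2}$. By Hölder's inequality, the second term of (9) then has mean at most $CD^2M^{-1/3}$.

The first term is at most $4p_l^2+\Delta_l\mathbf 1\{q_l<1/4\}$. By (10) and Cauchy–Schwarz, its mean is at most $CD^2M^{-1/4}$. Finally, $\mathbb E\Delta_n\le\mathbb E\Delta_l$. ∎

*Proof of Lemma 4.2.* Take $\alpha\le\delta_0/2$. In this proof, constants do not depend on $\alpha$. The initial triangle has short sides $d_\pm\in[0.8\delta,0.9\delta]$ and a long side of length between $1.6\delta$ and $d_++d_-$.

By (10), with probability $1-C\alpha$, every pair of vertices satisfies
$$|q_l-1|\le\alpha^{3/2},\qquad|p_l|\le\alpha^{3/2}\delta,\qquad|\mathcal M_l|\le\alpha^{3/2}\delta^2\qquad(l\le n).$$
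On this event $\Delta_l\le C\delta^2$, so $\Gamma_l\le C\delta^3$ and $\Delta_l=d^2+O(\alpha\delta^2)$. Equation (9) gives $\theta_l=d+O(\alpha\delta)$, and hence $\Gamma_l=\frac2{3\pi}d^3+O(\alpha\delta^3)$. Summing over layers,
$$\sqrt{\Delta_l}=d-\frac{ld^2}{3\pi}+O(\alpha^{3/2}\delta).$$

The main term is increasing in $d\in[0,2\delta]$. For $l\ge n/2$, the two short sides therefore exceed the long side in total length by at least
$$\frac{2l}{3\pi}d_+d_--O(\alpha^{3/2}\delta)\ge c\alpha\delta .$$
So the cosine of the angle between $z_l^+$ and $z_l^-$ is at least $-1+c\alpha$. It is negative, because $1.6^2>2\cdot0.9^2$. The norms of these two vectors lie in $[0.7,1]$, so their Gram matrix has least eigenvalue at least $c\alpha$.

Finally, $|\langle v_l,z_l^\pm\rangle|\le(|p_l|+\Delta_l)/(2\delta)\le C\alpha$. Projecting $z_l^\pm$ orthogonally to $v_l$ thus changes their Gram matrix by only $O(\alpha^2)$. For small $\alpha$, the full Gram matrix has determinant at least $c\alpha$ and bounded entries, which proves the lemma. ∎

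### A.4 Proof of Lemma 4.4

Consider a point of the normalized curve, with position $v$ and unit tangent $v'\perp v$. The vectors $z=Gv$ and $z'=Gv'$ are independent standard Gaussians. The layer multiplies the angular speed by a factor $T$.

Given $j\ge2$ active neurons, $T$ is a ratio $\chi_{j-1}/\chi_j$ of independent variables. This ratio has mean exactly 1 and a uniformly bounded moment of order $3/2$. If $j\le1$, then $T=0$. Let $\nu$ be normalized angular arc length. Then
$$X:=\Lambda_{l+1}/\Lambda_l=\int T\,d\nu$$
has conditional mean at most 1, which proves the first claim.

For the decay we show that $X$ fluctuates. Let $e=(1,\dots,1)/\sqrt k$ and $H=\langle v,e\rangle^2-\langle v',e\rangle^2$. Call the curve *aligned* if $\int H\,d\nu\ge1/4$. Expanding $T$ to first order gives
$$X-1=\frac1k\sum_{i=1}^kZ_i+O_{L^1}(1/k),\qquad Z_i=\int\mathbf 1\{z_i>0\}(z_i'^2-z_i^2)\,d\nu .$$
The $Z_i$ are independent, identically distributed and centered, with bounded third moments.

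If $G_{i\cdot}$ is the $i$th row of $G$, the symmetry $G_{i\cdot}\mapsto-G_{i\cdot}$ gives
$$\mathbb E\big[Z_i\langle G_{i\cdot},e\rangle^2\big]=-\int H\,d\nu.$$
For an aligned curve, this forces $\mathrm{Var}\,Z_i\ge c$. By Berry–Esseen, $|X-1|\ge c/\sqrt k$ with probability at least $c$. Therefore
$$\mathbb E\sqrt X=\tfrac12\mathbb E(1+X)-\tfrac12\mathbb E(\sqrt X-1)^2\le1-c/k .$$

Now start from any curve. At each parameter, the joint law of $T$ and the new value $H_{\rm new}$ depends only on $k$. By the law of large numbers and uniform integrability,
$$\mathbb E\big[|T-1|+T|H_{\rm new}-1/\pi|\big]=o(1).$$
Integrating against $\nu$ shows that, with probability $1-o(1)$, we have $X\ge1/2$ and the new curve is aligned. Every two layers thus multiply $\mathbb E\sqrt{\Lambda_l}$ by at most $1-c/k$. ∎

### A.5 Proof of Lemma 4.5

At layer $l$, take a $1/20$-net of the normalized curve, of size $O(1+\Lambda_l)$. Except with probability $C(1+\Lambda_l)e^{-ck}$, the next layer is 5-Lipschitz and has gain at least $3/4$ on the net. It then has gain at least $1/2$ on the whole curve. Since $\mathbb E\Lambda_l\le\Lambda$, summing over layers bounds $\Pr[\mathcal U^c]$.

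Split the layers into blocks of $k$, the last possibly shorter. Condition on the curve entering a block, normalize it, and parametrize it by arc length $s\in[0,\lambda]$. Let $w(s)$ be its image at the end of the block, and let $\rho=\log\|w\|$. By (3) and (4), at each $s$,
$$\mathbb E[e^{-4\rho}+e^{2\rho};\mathcal U]\le C,\qquad\mathbb E\|\dot w\|^2=1.$$
Since $|\rho'|\le e^{-\rho}\|\dot w\|$, Cauchy–Schwarz gives $\mathbb E[(1+|\rho|)|\rho'|;\mathcal U]\le C$. Integrating in $s$,
$$\mathbb E\Big[\int|\rho'|;\,\mathcal U\Big]\le C\lambda,\qquad\mathbb E[\max\rho^2;\,\mathcal U]\le C(1+\lambda).$$

On $\mathcal U$, both the oscillation of $\rho$ and the square root of its total variation thus have mean at most $C\sqrt\lambda$. By Lemma 4.4, these bounds sum over the blocks to $C\sqrt\Lambda$. This proves (a). It also shows that, on $\mathcal U$, the total variation of $\log\|v_n\|$ exceeds $\eta$ with probability at most $C\sqrt{\Lambda/\eta}$.

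It remains to treat the output layer. Let $\eta'=\min\{\eta,1\}$ and $\vartheta=\sqrt{\Lambda_n/\eta'}$. On the final normalized curve, $\langle g,\cdot\rangle$ starts at a standard Gaussian value and has expected total variation at most $\Lambda_n$. Except with probability $3\vartheta$, the starting value has modulus greater than $\vartheta$ and the variation is at most $\eta'\vartheta/2$. In that case there is no zero, and the log-modulus has total variation at most $\eta'$.

By Lemma 4.4, $\mathbb E\vartheta\le Ce^{-cn/k}\sqrt{\Lambda/\eta'}$. Adding the exceptional probabilities proves (b). ∎
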